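# A Robust Gaussian Thompson Sampler with Õ(d^{3/2}√n) Regret for Every Prior on Bounded Lipschitz Star-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned explorer in a continuous space can choose its queries by fitting a Gaussian to the posterior of the optimum and sampling from it. We ask when this rule finds the optimum efficiently. If the fit matches moments, the rule can fail: on some prior over convex functions of $d$ variables, it needs $e^{\Omega(d)}$ queries to reach constant accuracy. We repair it by placing a square root on the quadratic term of the training loss and shrinking the fitted covariance by a logarithmic factor. With an exact fit and sub-Gaussian noise, the new rule has Bayesian regret $\tilde O(d^{3/2}\sqrt n)$ for every prior on bounded Lipschitz functions that are star-convex about the target. The functions may be nonconvex and may change between rounds. For a fixed function, the rule finds an $\epsilon$-optimal point with $\tilde O(d^3/\epsilon^2)$ expected queries at constant confidence. By minimax duality, which is not constructive, the regret of adversarial bandit convex optimization with bounded losses and an oblivious adversary is $\tilde O(d^{3/2}\sqrt n)$. The best earlier bound we know of is $\tilde O(d^{5/2}\sqrt n)$.

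## 1 Introduction

In pure exploration, a learner selects noisy experiments until it can return a good decision with a prescribed confidence (Chernoff, 1959). When the task is drawn from a prior and there are finitely many arms, the number of experiments required is increasingly well understood (Jang et al., 2024; Huang et al., 2026; Russo and Pacchiano, 2026). Much less is known for continuous decisions and arbitrary priors.

Russo, Lee, Welch and Pacchiano (2026) proposed C-ICPE for this setting. A network is trained by Gaussian log-likelihood to predict the optimum from the history, so that it learns the posterior mean and coordinate variances of the optimum. Its Thompson sampling (TS) actor draws the next query from the predicted Gaussian. This actor needs no model of the objective and no planning, and it performs well in their experiments. Their optimality theory concerns the Bellman policy and gives no bound on the number of queries that this actor uses.

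Such a bound cannot be inherited from exact Thompson sampling, which can fail on high-dimensional convex functions (Bakhtiari et al., 2025). We show that a suitably fitted Gaussian succeeds on these problems and on a large nonconvex class.

**Contributions.** First, we construct a prior on convex functions for which the moment-matched actor needs exponentially many queries (Theorem 3.1). Second, we introduce Lewis–Gaussian Thompson sampling (LGTS). Assuming an exact fit, we bound its regret for every prior on bounded Lipschitz star-convex or quasar-convex functions (Theorem 4.1). Third, we derive fixed-confidence guarantees and nonconstructive prior-free regret bounds (Corollaries 4.2 and 4.3). To our knowledge, no $\mathrm{poly}(d)\sqrt n$ regret bound was known for star-convex functions.

## 2 Problem Setting

Queries and recommendations lie in a convex body $\mathcal X$ inside the Euclidean unit ball of $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\Pi$ for the projection onto $\mathcal X$, and $D=d+1$. The letters $c,C$ denote positive universal constants.

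A task $\theta$ is drawn from a prior $\nu$ on a standard Borel space. It measurably specifies functions $f_1,f_2,\ldots:\mathcal X\to[0,1]$, a target $x^\star\in\mathcal X$ and a noise law. In round $t$ the learner sees the history $H_t$ of earlier queries and observations. It either stops, or draws a query $A_t$ and observes
$$Y_t=f_t(A_t)+\xi_t,\qquad \mathbb E[e^{\lambda\xi_t}\mid\theta,H_t,A_t]\le e^{\lambda^2/2}\quad\text{for all }\lambda\in\mathbb R.$$

**Assumption 1.** There are $\Lambda\ge1$ and $\alpha\in(0,1]$ such that, almost surely, every $f_t$ is $\Lambda$-Lipschitz and
$$\alpha\,\bigl(f_t(y)-f_t(x^\star)\bigr)\le\langle\nabla f_t(y),\,y-x^\star\rangle\quad\text{for almost every }y\in\mathcal X.\tag{1}$$

For $\alpha=1$ this is star-convexity about $x^\star$ (Nesterov and Polyak, 2006). For $\alpha<1$ it is quasar-convexity (Hardt et al., 2018; Hinder et al., 2020). A convex function satisfies (1) with $\alpha=1$ about every point. Any Lipschitz function of $y-x^\star$ that is positively homogeneous of degree one also satisfies it, and may be far from convex. Our bounds depend on $\Lambda$ only logarithmically.

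**Risk function.** The conditional regret of round $t$ and the Bayesian regret are
$$\Delta_t=\mathbb E[f_t(A_t)-f_t(x^\star)\mid H_t],\qquad \mathrm{BR}_n=\sum_{t=1}^n\mathbb E\Delta_t.$$
A task is *stationary* if $f_t=f$ for all $t$ and $x^\star$ minimizes $f$. The risk of a recommendation $x$ is then $L_\theta(x)=f(x)-f(x^\star)$.

**Optimization objective.** On stationary tasks, a learner that makes $\tau$ queries and returns $\hat x$ is *$(\epsilon,\delta)$-correct* if $\mathbb P(L_\theta(\hat x)\le\epsilon)\ge1-\delta$. The goal is correctness with small $\mathbb E\tau$. Probabilities and expectations include the draw of $\theta$.

## 3 Theoretical Background

**Moment matching can stall.** Let $\mu_t$ and $\Sigma_t$ be the posterior mean and covariance of $x^\star$. A *moment-matched actor at temperature $s_t$* queries $\Pi(X_t)$, where $X_t$ is drawn from $\mathcal N(\mu_t,s_t\Sigma_t)$ or from $\mathcal N(\mu_t,s_t\operatorname{diag}\Sigma_t)$. The idealized TS actor of C-ICPE is the diagonal version with $s_t=1$.

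**Theorem 3.1 (Exponential lower bound).** *Let $d\ge64$ and $0<\epsilon\le1/250$. Let $\mathcal X$ be the unit ball and let the noise be standard Gaussian. There is a prior on $2d$ stationary tasks, each convex and $1$-Lipschitz with a unique minimizer, with the following property. Every $(\epsilon,1/2)$-correct learner that uses a moment-matched actor with temperatures $s_t\in[250\epsilon,1]$ has $\mathbb E\tau\ge ce^{cd}$. The temperatures may depend on the history, and the stopping and inference rules are arbitrary.*

In the construction, rare distant optima inflate the covariance. The samples then land outside the convex hull of the possible optima, at points where all tasks agree.

**The Lewis fit.** We therefore give distant points less weight. Let $\mathcal C\subset\mathcal X$ be a finite set that affinely spans $\mathbb R^d$. Put $v_x=(1,x)\in\mathbb R^D$ and $\|v\|_Q=\sqrt{v^\top Qv}$. For positive weights $q=(q_x)_{x\in\mathcal C}$, define
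$$\Psi(q)=\min_{Q\succ0}\Bigl\{\sum_xq_x\|v_x\|_Q-\tfrac12\log\det Q\Bigr\}.\tag{2}$$
The minimizer gives the $\ell_1$ position of Lewis (1978). The stability property below follows the argument of Cohen and Peng (2015).

**Lemma 3.2 (Properties of the fit).** *The minimizer $Q=Q(q)$ exists and is unique. With $\ell_x=\|v_x\|_Q$,*
$$Q^{-1}=\sum_x\frac{q_x}{\ell_x}v_xv_x^\top,\qquad\sum_xq_x\ell_x=D.\tag{3}$$
*If $q'\le bq$ coordinatewise, then $\|v\|_{Q(q')}\ge\|v\|_{Q(q)}/b$ for all $v$.*

**Every sample is a reweighted mean.** The following identity drives the analysis.

**Lemma 3.3 (Barycentric identity).** *Let $q$ be a positive probability vector with mean $\mu=\sum_xq_xx$, and let $P$ be the lower-right $d\times d$ block of $Q(q)$. Fix $\kappa>0$ and put $X=\mu+P^{-1/2}G/\kappa$. There are vectors $a_x$ with $|a_x|\le1$ such that the weights $w_x=1+\langle a_x,G\rangle/\kappa$ satisfy, for every $G\in\mathbb R^d$,*
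$$\sum_xq_xw_x=1,\qquad\sum_xq_xw_x\,x=X.\tag{4}$$

If $G$ is standard Gaussian and $\kappa$ is moderately large, each $w_x$ is positive with high probability, however distant $x$ is. The sample $X$ is then essentially the mean of a reweighted posterior.

When we average (1) under this reweighting, any gradient common to all tasks cancels by (4). What remains is disagreement between tasks, which the query can detect. The argument uses no second derivatives, and this is why it does not need convexity.

## 4 Lewis–Gaussian Thompson Sampling: LGTS

**Training labels.** Fix a precision $\rho\in(0,1/2]$ and put
$$\Gamma=\log(4D/\rho),\qquad\kappa=5\sqrt\Gamma.$$
Choose an affinely spanning set $\mathcal C\subset\mathcal X$ of $N\le2(3/\rho)^d$ points such that $x^\star$ is almost surely within distance $\rho$ of $\mathcal C$. A maximal $\rho$-separated subset of $\mathcal X$, with $D$ points added, works for every prior.

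Let $S\subset\mathcal C$ be the vertex set of a simplex of maximal volume. Let $\pi_0$ be the equal mixture of the uniform distributions on $\mathcal C$ and on $S$. The *label* $Z$ is a point of $\mathcal C$ nearest to $x^\star$, except that, independently with probability $\rho$, it is replaced by a draw from $\pi_0$.

**Inference model.** The model outputs the posterior mean $\mu$ of $Z$, which minimizes the expected squared loss. It also outputs $a>0$, $m\in\mathbb R^d$ and $P\succ0$ minimizing the posterior expectation of
$$\sqrt{a^2+(Z-m)^\top P(Z-m)}-\log a-\tfrac12\log\det P.\tag{5}$$
This is problem (2). Indeed, every $Q\succ0$ can be written as $\|v_x\|_Q^2=a^2+(x-m)^\top P(x-m)$, and then $\det Q=a^2\det P$.

Replacing the square root in (5) by half its argument gives back the Gaussian log-likelihood loss. If all labels have the same Mahalanobis distance from $\mu$, then (3) shows that $P^{-1}$ is their covariance divided by $D$.

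> **Algorithm 1: LGTS.** In round $t$:
> 1. Obtain $\mu_t$ and $P_t$ from the inference model, given $H_t$.
> 2. Draw $X_t\sim\mathcal N(\mu_t,\kappa^{-2}P_t^{-1})$.
> 3. Query $A_t=\Pi(X_t)$ and observe $Y_t$.

Throughout, the inference model returns the exact population minimizers.

**Theorem 4.1 (Regret of LGTS).** *For every prior satisfying Assumption 1,*
$$\sum_{t=1}^\infty\mathbb E\bigl(\alpha\Delta_t-10\Lambda\rho\bigr)_+^2\le4050\,(D\Gamma)^3.\tag{6}$$
*Consequently, for every $n$,*
$$\mathrm{BR}_n\le\alpha^{-1}\bigl(64\,(D\Gamma)^{3/2}\sqrt n+10\Lambda\rho n\bigr).\tag{7}$$
*For $n\ge2$ and $\rho=1/(2\Lambda n)$, this is at most $C\alpha^{-1}d^{3/2}\sqrt n\log^{3/2}(d\Lambda n)$.*

**Fixed confidence.** The sampled reward of C-ICPE estimates the posterior probability that a draw from the inference model is $\epsilon$-optimal. For LGTS, thresholding this probability is a valid stopping rule.

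**Corollary 4.2 (Sample complexity).** *Suppose the tasks are stationary and satisfy Assumption 1. Let $\epsilon,\delta\in(0,1)$.*

*(a) Run LGTS with $\rho=\alpha\epsilon\delta/(20\Lambda)$. Stop in the first round with $\mathbb P(L_\theta(A_t)\le\epsilon\mid H_t)\ge1-\delta$, and return a fresh draw of $A_t$. This learner is $(\epsilon,\delta)$-correct, and*
$$\mathbb E\tau\le\frac{16200\,(D\Gamma)^3}{(\alpha\epsilon\delta)^2}.$$

*(b) Take $\rho=\alpha\epsilon/(80\Lambda)$. There is an $(\epsilon,\delta)$-correct cascade of LGTS runs, each fitted to the tasks failed by its predecessors and followed by one validation step, with*
$$\tau\le C\Bigl(\frac{(D\Gamma)^3}{\alpha^2}+\log\frac2\delta\Bigr)\frac{\log(2/\delta)}{\epsilon^2}.$$

The power of $\epsilon$ is optimal, since order $\epsilon^{-2}$ queries are already needed to distinguish two linear functions with slopes $\pm2\epsilon$.

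**Guarantees without a prior.** Because Theorem 4.1 holds for every prior, it also bounds the minimax regret.

**Corollary 4.3 (Minimax regret).** *Let $n\ge2$. Suppose the functions are fixed before the interaction, and each observation lies in $[0,1]$ with conditional mean $f_t(A_t)$.*

*(a) Given $\mathcal X$, $\alpha$ and $\Lambda$, there is a randomized policy such that, for every $(f_1,\ldots,f_n,x^\star)$ satisfying Assumption 1,*
$$\mathbb E\sum_{t\le n}\bigl(f_t(A_t)-f_t(x^\star)\bigr)\le C\alpha^{-1}d^{3/2}\sqrt n\log^{3/2}(d\Lambda n).$$

*(b) For every convex body $K\subset\mathbb R^d$, there is a randomized policy such that, for all convex $f_1,\ldots,f_n:K\to[0,1]$,*
$$\mathbb E\sum_{t\le n}f_t(A_t)-\inf_{x\in K}\sum_{t\le n}f_t(x)\le Cd^{3/2}\sqrt n\log^{3/2}(dn).$$

**The shrinkage is needed.** When $1/\rho$ is polynomial in $d$, LGTS takes $\kappa$ of order $\sqrt{\log d}$. A smaller constant in front can destroy the guarantee.

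**Proposition 4.4.** *Let $d$ be sufficiently large, let $\mathcal X$ be the unit ball and let the noise be standard Gaussian. There are a prior on stationary convex $1$-Lipschitz tasks and an admissible label set with the following property. If Algorithm 1 is run with any $\kappa\in[4/\sqrt d,\frac12\sqrt{\log d}]$, then every $(1/(6D),1/2)$-correct choice of stopping and inference rules has $\mathbb E\tau\ge\exp(d^{1/3})$.*

## 5 Discussion, Related Work and Conclusions

The comparison of regret with information about the optimum is due to Russo and Van Roy (2016). Bubeck et al. (2015) combined it with minimax duality for convex bandits in one dimension, and Bubeck and Eldan (2016) treated all dimensions. Lattimore (2020) obtained $O(d^{5/2}\sqrt n\log n)$ by this route. Corollary 4.3(b) improves that bound by a factor $d$, up to logarithms. Bakhtiari et al. (2025) showed that the standard information-ratio analysis cannot improve on $d^{3/2}\sqrt n$, which is the order reached here.

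Gaussian exploration also has a history in convex bandits. The kernel method of Bubeck, Lee and Eldan (2017) uses a shrunken Gaussian built from the moments of an exponential-weights distribution. It is the closest precedent for our sampling rule. For a fixed convex function, the Newton methods of Lattimore and György (2023) and Fokkema et al. (2024) reach $\tilde O(d^{3/2}\sqrt n)$ in unconstrained or suitably shaped domains. In that case our rate matches theirs, and their algorithms have the advantage of being computationally efficient. Our gains concern changing functions and nonconvex functions.

Lee and Valiant (2016) optimized star-convex functions from essentially exact evaluations, using derivatives of Gaussian averages with respect to their center and width. Our integration by parts is related to this idea and to the one-point gradient estimate of Flaxman et al. (2005). The Lewis fit lets the width stay large enough to give the rate $\epsilon^{-2}$ under noise.

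**Conclusions.** On bounded Lipschitz star-convex problems, one vector and one matrix computed from the posterior of the optimum suffice to explore efficiently under any prior. The choice of matrix matters: the posterior covariance can require exponentially many queries where the shrunken Lewis fit requires polynomially many.

## Appendix A: Limitations

*Exact inference.* We count queries and assume an exact fit with a full matrix $P$. We do not analyze training error or running time. Corollary 4.3 is an existence statement.

*Function class.* Assumption 1 excludes functions with spurious local minima, such as the Ackley benchmark.

*Lower bounds.* Theorem 3.1 concerns the population Gaussian log-likelihood fit. It does not cover the TD3 actor of C-ICPE or the regularizers in its implementation. We do not claim that the power of $d$ in Theorem 4.1 is minimax optimal.

## Appendix B: Theoretical Results

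**Roadmap and novelty guide.**

- **§B.1** collects properties of the fit. They are standard or follow directly from the Lewis position. The set $S$ is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008).
- **§B.2** bounds the regret of one round by a weighted information gain. This is the main new step.
- **§B.3** bounds the total weighted information. General potentials appear in Lattimore and Szepesvári (2019), and Lewis-weight barriers in Lee and Sidford (2019). We perturb the Lewis potential by entropy.
- **§B.4** proves the corollaries, and **§B.5** proves the lower bounds.

We write $z_-=\max(-z,0)$, coordinatewise for vectors, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

### B.1 Geometry of the fit

*Proof of Lemma 3.2.* The vectors $v_x$ span $\mathbb R^D$. Hence $\sum_xq_x\|v_x\|_Q$ is at least a positive multiple of $\sqrt{\lambda_{\max}(Q)}$. The objective in (2) therefore tends to infinity when $\lambda_{\max}(Q)\to\infty$ or $\lambda_{\min}(Q)\to0$, so a minimizer exists. Its first-order condition is the first identity in (3). Multiplying by $Q$ and taking the trace gives the second.

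Let $Q$ and $Q'$ be minimizers for $q$ and $q'\le bq$. Let $\beta$ be the smallest number with $Q'^{-1}\preceq\beta Q^{-1}$. Then $\|v\|_{Q'}\ge\|v\|_Q/\sqrt\beta$, and so
$$Q'^{-1}=\sum_x\frac{q'_x}{\|v_x\|_{Q'}}v_xv_x^\top\preceq b\sqrt\beta\,Q^{-1}.$$
Thus $\beta\le b\sqrt\beta$, that is, $\sqrt\beta\le b$. Taking $q'=q$ and exchanging the two minimizers proves uniqueness. The same inequality shows that $Q(q)$ is continuous in $q$. ∎

*Proof of Lemma 3.3.* Let $h=X-\mu$ and $\sigma_x=v_x^\top Q(0,h)/\ell_x$. This is linear in $G$, and $|\sigma_x|\le\|(0,h)\|_Q=|G|/\kappa$. Hence $\sigma_x=\langle a_x,G\rangle/\kappa$ with $|a_x|\le1$. By (3),
$$(0,h)=Q^{-1}Q(0,h)=\sum_xq_x\sigma_xv_x.$$
Adding $(1,\mu)=\sum_xq_xv_x$ gives (4). ∎

From here through §B.3, $q$ or $q_t$ denotes the posterior of $Z$ given $H_t$. The replacement of the label is independent of the task and the history, so $q\ge\rho\pi_0$. In particular,
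$$q_x\ge\frac\rho{2N}\ge e^{-D\Gamma}\quad(x\in\mathcal C),\qquad q_x\ge r:=\frac\rho{2D}=2e^{-\Gamma}\quad(x\in S).\tag{8}$$
By Cramer's rule and the maximality of $S$,
$$v_x=\sum_{y\in S}c_{xy}v_y\quad\text{with }|c_{xy}|\le1.\tag{9}$$

Let $G\sim\mathcal N(0,I_d)$. Since $\Gamma\ge\log16$, we have $\kappa\ge8$. Each $\sigma_x$ is a centered Gaussian with variance at most $\kappa^{-2}$, and $|h|\le\sum_xq_x|\sigma_x|$. Therefore
$$\|w_x\|_4\le\tfrac76,\qquad\bigl\||h|\bigr\|_4\le\tfrac16.\tag{10}$$

**Lemma B.1 (Samples are feasible).** *For every $x\in\mathcal C$, $\ \mathbb P(X\notin\mathcal X\text{ or }w_x<0)\le\rho^2$.*

*Proof.* Suppose that $w_y\ge1/2$ for all $y\in S$ and that $\sum_zq_z(w_z)_-\le r/2$. In the identity $(1,X)=\sum_zq_zw_zv_z$, expand every term with a negative coefficient by (9). Each $v_y$ with $y\in S$ ends up with a coefficient of at least $r/2-r/2=0$. All coefficients are now nonnegative, and the first coordinate shows that they sum to one. Thus $X\in\operatorname{conv}\mathcal C\subset\mathcal X$.

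Gaussian tails give $\mathbb P(w_y<1/2)\le e^{-\kappa^2/8}$. They also bound both $\mathbb P(w_x<0)$ and $\mathbb E(w_z)_-$ by $e^{-\kappa^2/2}$. By a union bound and Markov's inequality, the probability in the lemma is at most
$$De^{-25\Gamma/8}+(e^\Gamma+1)e^{-25\Gamma/2}\le3e^{-2\Gamma}\le\rho^2.\qquad∎$$

### B.2 The regret of one round

Condition on $H_t$ and drop the index $t$. Let $I_x$ be the Kullback–Leibler divergence of the law of $(A,Y)$ given $Z=x$ from the law of $(A,Y)$. Define the weighted information gain
$$J=\sum_xq_x(\ell_x+D)\,I_x.$$

**Lemma B.2.** $\ \alpha\Delta\le3\kappa\sqrt{6DJ}+10\Lambda\rho$.

*Proof.* Put $F=f\circ\Pi$. This function is $\Lambda$-Lipschitz on $\mathbb R^d$, takes values in $[0,1]$, and satisfies $F(X)=f(A)$. Define
$$F_x=\mathbb E[F\mid Z=x],\qquad\bar F=\mathbb EF,\qquad e_x=F_x(X)-\bar F(X).$$
The vector $G$ is independent of the task, the label and the replacement event. We estimate $\mathbb E[w_ZB]$ in two ways, where
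$$B=\langle\nabla F(X),X-Z\rangle-\alpha\bigl(F(X)-f(x^\star)\bigr).$$
The gradient exists almost surely because $X$ has a density.

*Step 1: lower bound.* Let $\mathcal E$ be the event that the label was not replaced, $X\in\mathcal X$ and $w_Z\ge0$. On $\mathcal E$ we have $|Z-x^\star|\le\rho$, so (1) gives $B\ge-\Lambda\rho$ almost surely. The contribution of $\mathcal E$ to $\mathbb E[w_ZB]$ is thus at least $-\frac76\Lambda\rho$.

We always have $|B|\le\Lambda(3+|h|)$, and (10) gives $\|w_x(3+|h|)\|_2\le4$ for every $x$. The replacement event has probability $\rho$ and is independent of $G$, so $|w_ZB|$ has integral at most $4\Lambda\rho$ over it. By Cauchy–Schwarz and Lemma B.1, the same bound holds over the event that $X\notin\mathcal X$ or $w_Z<0$. Hence
$$\mathbb E[w_ZB]\ge-10\Lambda\rho.\tag{11}$$

*Step 2: integration by parts.* Put $u_x=\kappa P^{1/2}(x-\mu)$, and define
$$V_x(G)=w_x\,(G-u_x),\qquad k_x(G)=\langle G,V_x\rangle-\operatorname{div}V_x.$$
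By the chain rule, $w_x\langle\nabla F(X),X-x\rangle=\langle\nabla_G[F(X)],V_x\rangle$. Since $F$ is Lipschitz and $V_x$ is polynomial, Gaussian integration by parts gives, for each fixed task,
$$\mathbb E_G\bigl[w_x\langle\nabla F(X),X-x\rangle\bigr]=\mathbb E_G[F(X)\,k_x].$$
Averaging over the task and the label, and using $\mathbb E_Gw_x=1$, we obtain
$$\mathbb E[w_ZB]=\sum_xq_x\mathbb E\bigl[F_x(X)(k_x-\alpha w_x)\bigr]+\alpha\,\mathbb Ef(x^\star).$$

*Step 3: cancellation.* By (4), for every $G$,
$$\sum_xq_xV_x=\kappa P^{1/2}\sum_xq_xw_x(X-x)=0.$$
Hence $\sum_xq_xk_x=0$, and so $\sum_xq_x(k_x-\alpha w_x)=-\alpha$. Substitute $F_x(X)=\bar F(X)+e_x$ in Step 2 and recall that $\Delta=\mathbb E\bar F(X)-\mathbb Ef(x^\star)$. This gives
$$\mathbb E[w_ZB]=\sum_xq_x\mathbb E\bigl[e_x(k_x-\alpha w_x)\bigr]-\alpha\Delta.\tag{12}$$

*Step 4: size of the kernel.* Direct differentiation gives
$$k_x-\alpha w_x=w_x\bigl(|G|^2-d-\alpha-\langle G,u_x\rangle\bigr)-\langle a_x,G-u_x\rangle/\kappa.$$
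We have $\mathbb E(|G|^2-d)^4=12d^2+48d\le60d^2$ and $\|\langle G,u_x\rangle\|_4=3^{1/4}|u_x|$. Hölder's inequality and (10) yield
$$\|k_x-\alpha w_x\|_2\le\tfrac76\bigl(2.8\sqrt d+1+1.32|u_x|\bigr)+\tfrac18(1+|u_x|)\le5\sqrt d+2|u_x|.$$
By (3), $|u_x|=\kappa\|v_x-\sum_yq_yv_y\|_Q\le\kappa(\ell_x+D)$. Therefore
$$\|k_x-\alpha w_x\|_2\le3\kappa(\ell_x+D).\tag{13}$$

*Step 5: disagreement is information.* Given $A$, the variable $Y-\bar F(A)$ is centered and sub-Gaussian with variance proxy $5/4$, by Hoeffding's lemma and the noise assumption. Given also $Z=x$, its mean is $F_x(A)-\bar F(A)=e_x$.

The Donsker–Varadhan inequality bounds the divergence between these two conditional laws below by
$$\sup_\lambda\bigl(\lambda e_x-5\lambda^2/8\bigr)=2e_x^2/5.$$
Since $A$ is independent of $Z$, averaging over $A$ gives $\|e_x\|_2^2\le3I_x$.

Combining (11), (12) and (13),
$$\alpha\Delta-10\Lambda\rho\le3\kappa\sum_xq_x(\ell_x+D)\sqrt{3I_x}\le3\kappa\sqrt{6DJ}.$$
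The last step is Cauchy–Schwarz with $\sum_xq_x(\ell_x+D)=2D$. ∎

### B.3 The total weighted information

The weights $\ell_x$ can be very large for unlikely labels, and they change over time. The entropy of $Z$ alone therefore does not give the bound we need on $\sum_tJ_t$.

**Lemma B.3.** $\ \sum_{t\ge1}\mathbb EJ_t\le3D^2\Gamma^2$.

*Proof.* Write $\mathbb E_t$ for expectation given $H_t$. By Bayes' rule,
$$\mathbb E_t[q_{t+1,x}\log q_{t+1,x}]-q_{t,x}\log q_{t,x}=q_{t,x}I_{t,x}.\tag{14}$$
Summing over $x$ and $t$ gives
$$\sum_t\mathbb E\sum_xq_{t,x}I_{t,x}\le\log N\le D\Gamma.\tag{15}$$

For the weighted part, let $\eta=1/(D\Gamma)$ and $\varphi(z)=z+\eta z\log(1/z)$. Define the potential $\Phi_t=\Psi(\varphi(q_t))$, with $\varphi$ applied coordinatewise. By (8), $q_t\le\varphi(q_t)\le2q_t$.

*Step 1: drift.* Let $Q'=Q(\varphi(q_t))$, and use $Q'$ as a candidate in the minimization defining $\Phi_{t+1}$. The martingale property of $q_t$ and (14) give
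$$\Phi_t-\mathbb E_t\Phi_{t+1}\ge\sum_x\bigl(\varphi(q_{t,x})-\mathbb E_t\varphi(q_{t+1,x})\bigr)\|v_x\|_{Q'}=\eta\sum_xq_{t,x}I_{t,x}\|v_x\|_{Q'}.$$
By Lemma 3.2, $\|v_x\|_{Q'}\ge\ell_{t,x}/2$.

*Step 2: range.* Let $q,q'$ be probability vectors satisfying (8). By (9), for every $Q$,
$$\sum_x\varphi(q'_x)\|v_x\|_Q\le2\sum_{y\in S}\|v_y\|_Q\le\frac2r\sum_x\varphi(q_x)\|v_x\|_Q.$$
Rescaling $Q$ in (2) shows that $\Psi(bq)=\Psi(q)+D\log b$ for any positive weights $q$. Hence any two values of the potential differ by at most $D\log(2/r)=D\Gamma$.

Telescoping Step 1 now gives
$$\sum_t\mathbb E\sum_xq_{t,x}\ell_{t,x}I_{t,x}\le2D\Gamma/\eta=2D^2\Gamma^2.$$
Adding $D$ times (15) completes the proof. ∎

*Proof of Theorem 4.1.* Lemma B.2 gives
$$(\alpha\Delta_t-10\Lambda\rho)_+^2\le54\kappa^2DJ_t=1350\,D\Gamma J_t.$$
Lemma B.3 then gives (6). Inequality (7) follows by Cauchy–Schwarz, since $\sqrt{4050}<64$. ∎

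### B.4 Fixed confidence and minimax regret

*Proof of Corollary 4.2(a).* In every round before stopping, $\Delta_t\ge\epsilon\delta$, and hence $\alpha\Delta_t-10\Lambda\rho\ge\alpha\epsilon\delta/2$. The bound on $\mathbb E\tau$ follows from (6). In particular, the learner stops almost surely. When it stops, its conditional error probability is at most $\delta$. ∎

*Proof of Corollary 4.2(b).* A *stage* runs LGTS from an empty history for $n=\lceil512^2(D\Gamma)^3/(\alpha\epsilon)^2\rceil$ rounds, and returns one of its queries uniformly at random. By (7), its expected risk is at most $\epsilon/4$ under the prior to which it was fitted. Say that the stage fails if its risk exceeds $\epsilon/2$. Under that prior, failure has probability at most $1/2$.

Let $p_j(\theta)$ be the failure probability of stage $j$ on task $\theta$. Fit stage $j$ to the prior proportional to $\prod_{i<j}p_i(\theta)\,\nu(d\theta)$, or to $\nu$ if this measure is zero. If the noise law depends on the past, include the earlier transcripts in the task and condition on all earlier stages having failed. In either case the new prior satisfies Assumption 1, so each stage at least halves the probability that all stages so far have failed. After $m=\lceil\log_2(2/\delta)\rceil$ stages, this probability is at most $\delta/2$.

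Query each of the $m$ candidates $\lceil32\epsilon^{-2}\log(4m/\delta)\rceil$ times, and return the one with the smallest average. With probability at least $1-\delta/2$, all averages are accurate to $\epsilon/4$. The returned point is then within $\epsilon/2$ of the best candidate in value. Counting the queries gives the bound. ∎

*Proof of Corollary 4.3(a).* The learner replaces each observation by a coin flip with that bias. Its feedback is then Bernoulli with mean $f_t(A_t)$. Fix a finite $(\Lambda n^2)^{-1}$-net $\mathcal A$ of $\mathcal X$. There are finitely many deterministic $n$-round policies with queries in $\mathcal A$ and binary feedback.

Fix a finitely supported prior on instances. Run LGTS for Bernoulli feedback with $\rho=1/(2\Lambda n)$, but send each query to the nearest point of $\mathcal A$. On histories that are impossible without rounding, act arbitrarily.

Couple this run with the unrounded one. While they agree, their losses in a round differ by at most $n^{-2}$, and their coins differ with probability at most $n^{-2}$. Rounding therefore adds at most $2$ to the regret. If $R$ denotes the right side of (7), some deterministic policy has Bayesian regret at most $R+2$.

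By von Neumann's minimax theorem, every finite set of instances admits a mixture of deterministic policies with regret at most $R+2$ on each of them. The mixtures form a compact simplex, and each instance imposes a closed constraint. Hence one mixture works for all instances. ∎

*Proof of Corollary 4.3(b).* By John's theorem, after an affine map, $K$ contains the centered ball of radius $1/d$ and lies in the unit ball. Put $\mathcal X=(1-1/n)K$.

The ball of radius $1/(dn)$ around any point of $\mathcal X$ lies in $K$, so each $f_t$ is $dn$-Lipschitz on $\mathcal X$. Convexity also gives $f_t((1-1/n)x)\le f_t(x)+1/n$ for $x\in K$. Restricting the comparator to $\mathcal X$ therefore costs at most $1$. Apply (a) with $\alpha=1$, $\Lambda=dn$ and $x^\star$ a minimizer of $\sum_tf_t$ on $\mathcal X$. ∎

### B.5 Lower bounds

For a finitely supported prior on stationary tasks, call a query *blind* if all functions in the support take the same value there.

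**Lemma B.4.** *Let the noise be standard Gaussian. Suppose that no point is $\epsilon$-optimal with prior probability above $1/8$. Suppose also that, whenever the posterior equals the prior, the next query is blind with probability at least $1-\beta$. Then $(\epsilon,1/2)$-correctness implies $\mathbb E\tau\ge3/(8\beta)$.*

*Proof.* Blind queries leave the posterior unchanged. The probability that the first non-blind query occurs in round $t$ is thus at most $\beta\,\mathbb P(\tau\ge t)$. If all queries are blind, the conditional success probability is at most $1/8$. Summing over $t$ gives $1/2\le1/8+\beta\,\mathbb E\tau$. ∎

Below, $\mathbf e_1,\ldots,\mathbf e_d$ is the standard basis. The function $y\mapsto|y_-|$ is the distance to the nonnegative orthant, so it is convex and $1$-Lipschitz.

*Proof of Theorem 3.1.*

*Step 1: the prior.* Put $s_0=250\epsilon$. Let $i$ be uniform on $\{1,\ldots,d\}$. Independently, let $U=1$ with probability $s_0/16$, and $U=s_0/32$ otherwise. Set $x^\star=U\mathbf e_i$ and
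$$f(y)=\max\{|y_-|,\ \gamma|y-x^\star|\},\qquad\gamma=\begin{cases}s_0/16,&U=1,\\1/5,&U=s_0/32.\end{cases}$$
These functions are convex, $1$-Lipschitz and $[0,1]$-valued on the unit ball. Each has the unique minimizer $x^\star$.

When $U=s_0/32$, every $\epsilon$-optimal point is within $s_0/50$ of $x^\star$. These $d$ balls are disjoint, because $\sqrt2/32>2/50$. No point is therefore $\epsilon$-optimal with probability above $1/d+1/16<1/8$.

*Step 2: the query distribution.* Let $m_j=\mathbb EU^j$. Then $m_1\le3s_0/32$ and $s_0/16\le m_2\le0.064$. Put $\bar{\mathbf e}=(1,\ldots,1)/\sqrt d$ and $\vartheta=m_1^2/m_2\in[0,1]$. The prior moments are
$$\mu=\frac{m_1}{\sqrt d}\bar{\mathbf e},\qquad\Sigma=\frac{m_2}d\bigl(I-\vartheta\bar{\mathbf e}\bar{\mathbf e}^\top\bigr).$$
At temperature $s\in[s_0,1]$, put $R=\sqrt{sm_2}\in[s_0/4,\,0.26]$. The sample is $X=\mu+RMG/\sqrt d$, where $M=I-(1-\sqrt{1-\vartheta})\bar{\mathbf e}\bar{\mathbf e}^\top$ for the full covariance and $M=\sqrt{1-\vartheta/d}\,I$ for the diagonal one.

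*Step 3: typical queries are blind.* Consider the event
$$|G|\le2\sqrt d,\qquad|\langle G,\bar{\mathbf e}\rangle|\le\sqrt d/20,\qquad|G_-|\ge0.6\sqrt d.$$
Since $\mathbb E|G_-|^2=d/2$, Chernoff bounds show that it fails with probability at most $Ce^{-cd}$.

On this event $|MG-G|\le\sqrt d/20$. Also $|\mu|\le R/20$, because $d\ge64$. Hence $|X-RG/\sqrt d|\le R/10$, which gives
$$|X_-|\ge R/2,\qquad|X|\le2.1R<1.$$
If $U=1$, then $\gamma|X-x^\star|\le s_0/8\le R/2$. Otherwise, $\gamma|X-x^\star|\le(2.1R+R/8)/5\le R/2$. Thus $f(X)=|X_-|$ for every task, and Lemma B.4 applies with $\beta=Ce^{-cd}$. ∎

*Proof of Proposition 4.4.* Let $x^\star$ be uniform on $\mathcal C=\{0,\mathbf e_1,\ldots,\mathbf e_d\}$, and let
$$f(y)=\max\{|y_-|,\ |y-x^\star|/(2D)\}.$$
For $\epsilon=1/(6D)$, the $\epsilon$-optimal sets lie in disjoint balls of radius $1/3$. Any point is therefore $\epsilon$-optimal with probability at most $1/D$.

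Here $S=\mathcal C$, so the label is uniform under the prior. Let $V$ be the matrix with columns $v_x$. In the coordinates given by $V$, equation (3) shows that $Q$ is diagonal with all $\ell_x=D$. That is, $Q=D^2(VV^\top)^{-1}$. The sample consequently has coordinates
$$X_i=\frac1D\Bigl(1+\frac{G_i-\bar G}\kappa\Bigr),\qquad1\le i\le d,$$
where $G_0,\ldots,G_d$ are independent standard Gaussians with average $\bar G$.

Consider the event
$$|(G_0,\ldots,G_d)|\le2\sqrt D,\qquad\bar G\ge-1,\qquad\min_{i\ge1}G_i\le-1-\sqrt{\log d}.$$
Since $\mathbb P(G_1\le-1-\sqrt{\log d})=d^{-1/2-o(1)}$, it fails with probability at most $2\exp(-d^{0.4})$ for large $d$.

On this event, $\kappa\ge4/\sqrt d$ gives $|X|\le d^{-1/2}+1/2\le1$. The bound $\kappa\le\frac12\sqrt{\log d}$ gives $X_i\le-1/D$ for some $i$. Hence
$$|X_-|\ge1/D\ge|X-x^\star|/(2D)$$
for every task, and the query is blind. Lemma B.4 completes the proof. ∎
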